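# The Price of an Adaptive Main Agent in Self-Play for Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play algorithms for Markov games (MGs) with function approximation pair a main agent, who announces a policy, with a booster, who tries to best-respond to it. Xiong et al. (2022) bound the booster's regret by $\sqrt T$, with an argument that does not use how the main agent chooses her policies. We show that no booster has a guarantee of this generality, and we determine what is possible. For linear MGs of fixed dimension and horizon with at most $N\ge \mathrm{poly}(T)$ states and actions, the minimax booster regret is, up to a factor $\ln T$,

$$\sqrt{T\cdot\min\{1+I,\ \sqrt{T\ln N},\ T\}},$$

where $I$ bounds the information that the main agent's policy carries about past data. Against an unrestricted main agent, the rate is thus $T^{3/4}$ in games of polynomial size and linear in general. This already happens with dimension three and horizon two, when the main agent plays only Nash policies of linear functions. In turn-based games of polynomial size, the rate stays $\sqrt T$. We also show that posterior sampling limits its own information leakage, which closes a gap in the original proof.

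## 1 Introduction

Self-play is a standard way to learn a two-player zero-sum MG. With general function approximation, the leading algorithms give the two players different jobs (Jin et al., 2022; Huang et al., 2022; Xiong et al., 2022). The *main agent* selects a value function and plays its Nash policy. The *booster*, or exploiter, sees this policy and looks for a best response. The regret splits into one term for each agent.

The main agent's term can be controlled against any opponent in a linear MG (Xie et al., 2020; Jin et al., 2022). It is natural to ask the same of the booster, since one exploiter could then be attached to any training procedure.

The analysis of Xiong et al. (2022) appears to give exactly this. The proof of their Theorem 3 uses no property of the main agent's sampling distribution, and the bound has no term for the complexity of her policies. However, one step of that proof, the bound on $B_h'$ in Lemma 17 of the arXiv version, exchanges the expectation over the main agent's policy with the expectation over the data from which the policy was computed.

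This paper shows that the dependence on the data has a real cost, and computes it. The contributions are the following.

- **A lower bound for every booster.** In linear MGs with $d=3$ and $H=2$, the booster's regret is $\Omega(T^{3/4})$ when the game has polynomial size, and $\Omega(T)$ when it may be larger. The linear bound holds even for a deterministic main agent with no knowledge of the transitions.
- **Matching upper bounds.** A new booster attains $T^{3/4}(\ln N)^{1/4}$, up to a logarithm, against every main agent. The booster of Xiong et al. attains the optimal rate when the leakage $I$ is small.
- **A complete proof of the original guarantee.** When both agents use posterior sampling, the cost of leakage is cancelled by a negative term in the main agent's bound. The $\sqrt T$ guarantees of Xiong et al. hold with their parameters, with the decoupling coefficient read as in Section 2.1.

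The rates are tight in $T$, $N$ and $I$, but not in $d$ and $H$. The boosters are not computationally efficient.

### 1.1 Related Works

Xie et al. (2020) observed that equilibria are unstable under perturbation, and rounded their value functions before solving for one. Rounding also appears in the minimax-optimal self-play algorithm of Li et al. (2026), and Jin et al. (2022) restrict the main agent to a finite cover. Our lower bound shows that some restriction on the main agent is necessary, whatever the booster does.

Liu et al. (2022) and Zhan et al. (2023) study opponents whose policies are revealed after the episode, with a fixed policy as the comparator. The closest protocol to ours is that of Wu et al. (2021), where an adversary announces a reward function before each episode of a tabular MDP. Their rate is $\sqrt T$ times a polynomial in the number of states. The exponent $3/4$ is known in high-dimensional contextual bandits (Abe and Long, 1999; Foster and Rakhlin, 2020), where only a noisy scalar is observed. Here whole trajectories are observed, and the exponent comes from adaptivity alone. We know of no earlier lower bound above $\sqrt T$ for best-responding to announced policies in constant dimension.

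Several ideas are borrowed.

- Posing a query on the unseen part of a population comes from adaptive data analysis (Dwork et al., 2015; Hardt and Ullman, 2014). Elder (2016) used polynomials there for analysts without side knowledge, and Russo and Zou (2016) bounded adaptive bias by mutual information.
- The constructions use secret sharing (Shamir, 1979), a second-moment argument from planted detection (Butucea and Ingster, 2013), and a parametric linear program with exponentially many breakpoints, as in Murty (1980).
- The new booster combines Feel-Good Thompson sampling (Zhang, 2021), an auxiliary regression learner (Dann et al., 2021; Agarwal and Zhang, 2022), and experts built from short lists of corrections (Ben-David et al., 2009; Hardt and Rothblum, 2010).

## 2 Problem Formulation

An MG has horizon $H$, finite sets $\mathcal X,\mathcal A,\mathcal B$ of states and actions, an initial state $x^1$, deterministic rewards $r^h\in[0,1]$, and transitions $\mathbb P_h$ for $h<H$. Put $\mathbb P_H=0$ and write $z=(x,a,b)$. The *size* of the game is $\max\{|\mathcal X|,|\mathcal A|,|\mathcal B|\}$.

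**Values.** For Markov policies $\mu$ of the max-player and $\nu$ of the min-player, $V^{\mu,\nu}$ is the expected total reward from $x^1$. Let $V^{\mu,\dagger}=\min_\nu V^{\mu,\nu}$ and $V^*=\max_\mu V^{\mu,\dagger}$. The corresponding action-value functions are $Q^{\mu,\dagger}$ and $Q^*$.

**Protocol.** In episode $t$ the main agent announces a function $f_t\in\mathcal F$ and plays its Nash policy $\mu_t=\mu_{f_t}$, defined below. The booster then chooses $\nu_t$, and both observe a trajectory of $\pi_t=(\mu_t,\nu_t)$. The history $\mathcal H_t$ contains all announcements, policies and trajectories through episode $t$. Both agents may randomize.

**Performance metrics.** The two regrets are

$$\mathrm{Reg}(T)=\sum_{t\le T}(V^*-V^{\mu_t,\dagger}),\qquad \mathrm{BReg}(T)=\sum_{t\le T}(V^{\mu_t,\nu_t}-V^{\mu_t,\dagger}).$$

**Definition 1 (Leakage).** In a fixed game, a main agent has *leakage at most $I$* if the following holds against every booster. For each $t$ there is a non-random $\tau\le t$ such that $\mu_t=\mu_\tau$ and

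$$\sum_{h}\mathsf I(\mu_{\tau,h};\mathcal H_{\tau-1})\le I,$$

where $\mathsf I$ denotes mutual information.

Information is thus measured when a policy is adopted. A fixed sequence of policies has $I=0$, and $I=\infty$ imposes no restriction.

### 2.1 Function Approximation

Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ consist of functions with values in $[0,\beta-1]$. The matrix $f^h(x,\cdot,\cdot)$ has value $V_{f,h}(x)$ and a maximin strategy $\mu_{f,h}(x)$, selected by a fixed rule. For a policy $\mu$ and $g\in\mathcal F$, define

$$V^\mu_{g,h}(x)=\min_b\mu_h(x)^\top g^h(x,\cdot,b),\qquad \mathcal T^\mu_hg=r^h+\mathbb P_hV^\mu_{g,h+1},\qquad \mathcal E^\mu_h(g)=g^h-\mathcal T_h^\mu g .$$

The policy $\nu_{\mu,g}$ plays the minimizing $b$. Values at step $H+1$ are zero, and $V_f$, $V_g^\mu$ refer to step 1 at $x^1$.

**Assumption 1 (Xiong et al., 2022).** For all $f,g\in\mathcal F$ and all $h$, we have $Q^*,Q^{\mu_f,\dagger}\in\mathcal F$ and $\mathcal T_h^{\mu_f}g\in\mathcal F_h$.

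**Complexity measures.** Fix a prior $p_0=\prod_hp_0^h$ and let $\epsilon=\beta/(HT)$. Let $\kappa\ge1$ satisfy

$$\sum_h\ln\frac1{p_0^h\{u:\|u-\mathcal T_h^{\mu_f}g\|_\infty\le\epsilon\}}\le\kappa\qquad\text{for all }f,g\in\mathcal F.$$

Let $\mathrm{dc}\ge1$ satisfy

$$\sum_{t,h}|\mathbb E_{\pi_t}e_t^h|\le\rho\sum_{t,h}\sum_{s<t}\mathbb E_{\pi_s}[(e_t^h)^2]+\frac{\mathrm{dc}}{4\rho}\tag{1}$$

for all $\rho\in(0,1]$, all sequences of pairs $\pi_t$ of the form $(\mu_f,\nu_{\mu_f,g})$, and all sequences of residuals $e_t^h=\mathcal E_h^{\mu_{f'_t}}(g'_t)$ with $f_t',g_t'\in\mathcal F$. The printed definition of Xiong et al. has no absolute value and ties the residual to the policy. Form (1) covers both ways in which their proofs apply it.

**Linear MGs.** In a linear MG, $r^h$ and each $\mathbb P_h(x'\mid\cdot)$ are linear in a known feature map $\phi_h(z)\in\mathbb R^d$. We take $\mathcal F_h$ to be all linear functions of $\phi_h$ with values in $[0,H-h+1]$. Assumption 1 then holds with $\beta=H+1$. For the uniform prior, Appendix G gives

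$$\kappa=O(dH\ln(2HT)),\qquad \mathrm{dc}=O(dH^2\ln(2dHT)).\tag{2}$$

## 3 Construction and Algorithms

### 3.1 The Game

The construction starts from the fact that the Nash policies of a single line segment of functions can express any labelling of the states.

**Lemma 1 (Encoding).** Let $|\Omega|=n$. There are matrices $G_x^0,G_x^1\in[0,1]^{(n+2)\times(2n+3)}$, for $x\in\Omega$, with the following property. For every $v\in\{\pm1\}^\Omega$ there is $s=s(v)\in[0,1]$ such that, for every $x$, the game $(1-s)G_x^0+sG_x^1$ has a unique maximin strategy. This strategy gives the last row probability $(1+v(x))/4$.

Let $P_1,\dots,P_K$ be distributions on $\Omega$, with $2\le K\le n$. Define a two-step game on $\mathcal X=\Omega\cup\{x^1\}$ whose actions are the rows and columns of Lemma 1.

- **Step 1.** The reward is zero. A column $b\le K$, called *arm* $b$, leads to a state drawn from $P_b$. Every other column leads to $x^1$. The feature $\phi_1$ is the standard basis vector with index $\min\{b,K+1\}$.
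- **Step 2.** At $x\in\Omega$ the reward is 1 for the last row and 0 otherwise. At $x^1$ it is $1/4$. The feature is $\phi_2=(G^0_x(a,b),G^1_x(a,b),r^2(x,a,b))/\sqrt3$, padded with zeros, where $G^0_{x^1}=G^1_{x^1}=0$.

This is a linear MG of dimension $d=K+1$ and size $2n+3$, with the usual normalization. Only the $P_b$ are unknown.

The function $f_v=(0,\,(1-s(v))G^0+s(v)G^1)$ belongs to $\mathcal F$. Against its Nash policy,

$$\text{arm }b\text{ has value }\tfrac14\big(1+\langle P_b,v\rangle\big),\quad\text{and every other column has value }\tfrac14.\tag{3}$$

### 3.2 The Main Agent

Let $\Omega=[K]\times[m]\times[M]$. Each *block* $(b,i)$ has a hidden position $u(b,i)\in[M]$, and $P_b$ is uniform on the $m$ states $(b,i,u(b,i))$. A block is *opened* once a trajectory has visited it.

Play is divided into $k$ epochs of $2K\ell$ episodes. At the start of epoch $j$, the main agent draws a uniform target $b_j\in[K]$. She then draws independent signs $v_j(x)$ with

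$$\mathbb E\,v_j(x)=\begin{cases}-\alpha&\text{if }x=(b_j,i,u(b_j,i))\text{ for an unopened block }(b_j,i),\\0&\text{otherwise.}\end{cases}$$

She announces $f_{v_j}$ throughout the epoch, and keeps $f_{v_k}$ in any leftover episodes. The parameters are set in Appendix C.

### 3.3 The Booster Agent

**Posterior sampling.** The booster of Xiong et al. plays $\nu_{\mu_t,g}$, where $g$ is drawn with density proportional to

$$e^{-\lambda V_g^{\mu_t}}\prod_h\frac{p_0^h(g^h)\,e^{-\eta L^h(g^h,g^{h+1})}}{\mathbb E_{u\sim p_0^h}e^{-\eta L^h(u,g^{h+1})}},\qquad L^h(u,g^{h+1})=\sum_{s<t}\big(u(z_s^h)-r_s^h-V^{\mu_t}_{g,h+1}(x_s^{h+1})\big)^2.$$

Their main agent draws $f_t$ in the same way, with $V_f$ in place of $V_g^{\mu_t}$ throughout and $+\lambda$ in place of $-\lambda$.

**The robust booster.** Our second booster is for linear MGs of size at most $N$. It scores each trajectory only under the policy announced before that trajectory was drawn.

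For each $h$, choose points $z_1,\dots,z_d$ such that $\phi_h(z)=\sum_ic_i(z)\phi_h(z_i)$ with $|c_i(z)|\le1$. A basis of maximal determinant has this property (Awerbuch and Kleinberg, 2004). Use fewer points if the features span a smaller space.

Let $\mathcal K_h$ be the set of pairs $\omega=(r,P)$ that are linear in $\phi_h$, with $r\in[0,1]$ and every $P(\cdot\mid z)$ a sub-probability vector. Write $\omega[V]=r+PV$. Lemma 3 in Appendix A gives a deterministic no-regret rule on $\mathcal K_h$. Set

$$L=\ln(N+2),\quad \iota=\ln(2dT+1),\quad \delta=\Big(\frac{d^3H^5L\iota}{T}\Big)^{1/4},\quad n_0=\Big\lceil\frac{16d^3H^2L}{\delta^2}\Big\rceil,\quad \eta_0=\frac1{32H^3},\quad\gamma=\frac{\delta}{H^3\sqrt d}.$$

An *expert* $j\in\mathcal J$ is specified by a list, for each $h$, of at most $n_0$ instructions $(t,i,\pm)$. It keeps one copy of the no-regret rule for each step. Given $\mu_t$, it builds a function $g=g_t^j\in\mathcal F$ backward in $h$, as follows. Let $V^j_{t,h+1}=V^{\mu_t}_{g,h+1}$. For each instruction $(t,i,\pm)$ in list $h$, the expert feeds rule $h$ the loss $\omega\mapsto\pm\omega[V^j_{t,h+1}](z_i)$. It then sets $g^h=\omega[V^j_{t,h+1}]$, where $\omega$ is the rule's current output.

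The booster also keeps a *critic* $\hat\omega_{t,h}\in\mathcal K_h$, produced by a further copy of the rule. Starting from uniform weights $w_1$ on $\mathcal J$, episode $t$ proceeds in three steps.

1. Draw $j\sim w_t$ and play $\nu_{\mu_t,g_t^j}$. For every expert $j$, put $y^{j}_h=r_t^h+V^j_{t,h+1}(x_t^{h+1})$.
2. Set $w_{t+1}(j)\propto w_t(j)\exp(-\eta_0\Lambda_t(j)-\gamma V^{\mu_t}_{g_t^j})$, where
$$\Lambda_t(j)=\sum_h\Big[\big(g_t^{j,h}(z_t^h)-y^j_h\big)^2-\big(\hat\omega_{t,h}[V^j_{t,h+1}](z_t^h)-y^j_h\big)^2\Big].$$
3. Update critic $h$ with the loss $\omega\mapsto\mathbb E_{j\sim w_t}\big(\omega[V^j_{t,h+1}](z_t^h)-y^j_h\big)^2$.

## 4 Sketch of the Main Ideas

**Old data are useless.** The main agent has a weakness of size $\alpha$, but only at states that have not been seen. For constant $K$, the booster needs about $\alpha^{-2}$ fresh episodes to find it, and by then it has moved. Removing the weakness from the visited states leaks about $\alpha^2T$ nats. The regret $\alpha T$ is therefore about $\sqrt{IT}$.

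**The announcements eventually reveal the support.** Each of the $\alpha^2T$ epochs discloses about $\alpha^2$ nats on each hidden position. The positions stay hidden as long as $\alpha^4T\lesssim\ln N$. This gives the exponent $3/4$.

**Posterior sampling pays for its own leakage.** The optimistic prior can move the main agent's posterior about $\lambda\approx\sqrt T$ nats away from $p_0$. Using this worst-case leakage would give only $T^{3/4}$. However, the same divergence enters the main agent's regret bound with the opposite sign and twice the coefficient.

## 5 Main Results

### 5.1 Lower Bounds

**Theorem 1.** There are absolute constants $c,C>0$ such that the following holds. Let $d\ge3$, $T\ge2d$, $N\ge CT^5$ and $I\in[0,\infty]$. There is a feature map with dimension $d$, horizon 2 and size at most $N$ such that every booster satisfies

$$\mathbb E\,\mathrm{BReg}(T)\ge c\sqrt{dT\cdot\min\{1+I,\ \sqrt{T\ln N},\ T/d\}}$$

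for some linear MG with these features and some main agent with leakage at most $I$.

The main agent of Theorem 1 depends on the game. For linear regret this is unnecessary.

**Theorem 2.** For every $T$, there are a feature map with $d=3$, $H=2$ and size $e^{O(T\ln(2T))}$, and a single deterministic main agent that uses only past trajectories, such that every booster has $\mathbb E\,\mathrm{BReg}(T)\ge T/10$ in some linear MG with these features.

### 5.2 Upper Bounds

**Theorem 3 (Robust booster).** In every linear MG of size at most $N$, and against every main agent, the robust booster satisfies

$$\mathbb E\,\mathrm{BReg}(T)=O\big(d^{5/4}H^{9/4}\,T^{3/4}(L\iota)^{1/4}\big).$$

**Theorem 4 (Posterior sampling).** Let Assumption 1 hold. Take $\eta=1/(4\beta^2)$ and $\lambda\ge\beta^{-2}$, and put $\Gamma=5\kappa T/\lambda+5\beta^2\lambda\,\mathrm{dc}+\beta$.

(a) Against every main agent with leakage at most $I$, the posterior sampling booster satisfies $\mathbb E\,\mathrm{BReg}(T)\le\Gamma+IT/(3\lambda)$. For the best $\lambda$, this is

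$$O\big(\beta\sqrt{\mathrm{dc}\,(\kappa+I)\,T}+\mathrm{dc}\big).$$

(b) If the main agent also uses posterior sampling, with the same $\eta$ and $\lambda$, then $\mathbb E\,\mathrm{Reg}(T)\le2\Gamma$ and $\mathbb E\,\mathrm{BReg}(T)\le3\Gamma$.

### 5.3 Interpretation of the Theorems

**Corollary 5 (Minimax rate).** Fix $d\ge3$ and $H\ge2$, and let $T\ge 2d$ and $N\ge CT^5$. Over linear MGs of size at most $N$ and main agents with leakage at most $I$, the minimax booster regret is

$$\sqrt{T\min\{1+I,\sqrt{T\ln N},T\}}$$

up to a factor $O_{d,H}(\ln T)$.

*Proof.* For the lower bound, put $H-2$ idle steps before the game of Theorem 1. The three upper bounds are Theorem 4(a) with (2), Theorem 3, and the trivial bound $HT$. ∎

In Theorem 1, $\mathrm{dc}=O(d\ln T)$. So the term $\sqrt{\mathrm{dc}\cdot IT}$ in Theorem 4(a) is also tight in $\mathrm{dc}$, up to a logarithm.

**Corollary 6 (Turn-based games).** Suppose that at each step and state, $\phi_h$ depends on only one player's action, and that $\mu_f$ plays the first maximizing action. For fixed $d$ and $H$, the posterior sampling booster has regret $O(\sqrt{T\ln(2N)}\,\ln(2T))$ against every main agent.

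*Proof.* The policy $\mu_{f,h}$ is determined by the signs of at most $N^3$ linear forms on $\mathbb R^d$. These have at most $(2N^3+1)^d$ sign patterns. Every main agent therefore has leakage at most $dH\ln(2N^3+1)$, and Theorem 4(a) applies. ∎

For games of polynomial size, simultaneous moves thus raise the exponent from $1/2$ to $3/4$.

## 6 Conclusion

The $\sqrt T$ guarantee for the booster depends on the main agent with whom she is paired. It holds for posterior sampling, it degrades as $\sqrt{IT}$ with the main agent's leakage, and without any restriction it becomes $\min\{T,\,T^{3/4}(\ln N)^{1/4}\}$. Two questions remain open: the sharp dependence on $d$ and $H$, and the rate in games of polynomial size when the main agent does not know the transitions.

## A Useful Lemmas

We use the Donsker–Varadhan inequality $\mathbb E_pF\le\mathrm{KL}(p\|q)+\ln\mathbb E_qe^F$ and two published results.

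**Lemma 2 (Xiong et al., 2022, Lemmas 1 and 2).** For $f\in\mathcal F$ and any $\nu$,

$$V_f-V^{\mu_f,\nu}\le\sum_h\mathbb E_{\mu_f,\nu}\,\mathcal E_h^{\mu_f}(f).$$

For $\mu=\mu_f$, $g\in\mathcal F$ and $\nu=\nu_{\mu,g}$,

$$V_g^\mu-V^{\mu,\nu}=\sum_h\mathbb E_{\mu,\nu}\,\mathcal E_h^\mu(g).$$

For the second result, identify $\omega=(r,P)\in\mathcal K_h$ with probability vectors $p_1,\dots,p_d$ on at most $N+2$ points. The entries of $p_i$ are $P(\cdot\mid z_i)/2$, $r(z_i)/2$, and the remaining mass. Then $\mathcal K_h$ is convex and compact. For $V$ with values in $[0,H]$,

$$\omega[V](z)=\sum_ic_i(z)\langle p_i,W\rangle,\qquad W=(2V,2,0),\quad\|W\|_\infty\le2H.\tag{4}$$

The total negative entropy has range at most $dL$, and it is 1-strongly convex in the norm $(\sum_i\|p_i\|_1^2)^{1/2}$. Follow-the-regularized-leader therefore gives the following.

**Lemma 3 (Shalev-Shwartz, 2012, Theorem 2.11).** For every $n$ and $G$, there is a deterministic online rule on $\mathcal K_h$ with regret at most $2G\sqrt{dLn}$ on every sequence of $n$ convex losses whose gradients satisfy $\sum_i\|\nabla_{p_i}\|_\infty^2\le G^2$.

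By (4), the experts can use this rule with $(n,G)=(n_0,2H)$, and the critic with $(n,G)=(T,4H^2\sqrt d)$.

## B Proof of Lemma 1

**Reading one bit.** Identify $\Omega$ with $[n]$. Put $s_{n+1}=0$. For $x=n,\dots,1$, let $s_x=s_{x+1}/3$ if $v(x)=-1$, and $s_x=1-s_{x+1}/3$ otherwise. Set $s=s_1$.

Fix $x$ and define

$$F_i(y)=\begin{cases}\min\{3y,\,3-3y\}&1\le i<x,\\ \min\{1,\,\tfrac32(1-y)\}&i=x,\\ \min\{1,\,2-2y\}&i=x+1,\\ y&x+1<i\le n+1.\end{cases}$$

Each $F_i$ is 3-Lipschitz and is a minimum of two affine functions, possibly equal. Let $y^\circ_0=s$ and $y_i^\circ=F_i(y^\circ_{i-1})$. Then $y^\circ_{x-1}=s_x$, which lies in $[0,1/3]$ if $v(x)=-1$ and in $[2/3,1]$ otherwise. Hence all $y^\circ_i$ lie in $[0,1]$, and $y^\circ_{n+1}=(1+v(x))/2$.

**A concave program.** For $y\in\mathbb R^{n+1}$, put $y_0=s$ and define

$$\sigma_i=F_i(y_{i-1})-y_i,\qquad \theta=\max\{0,\max_i(-\sigma_i)\},\qquad \Phi_s(y)=\sum_{i=1}^{n+1}9^{-i}y_i-\theta .$$

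Then $\Phi_s(y)$ is a minimum of $2n+3$ functions that are jointly affine in $(s,y)$.

By induction, $|y_i-y_i^\circ|\le\sum_{l\le i}3^{i-l}|\sigma_l|$. Consequently

$$y_i-y_i^\circ\le-\sigma_i+\sum_{l<i}3^{i-l}|\sigma_l|.$$

Multiply by $9^{-i}$, sum over $i$, and use $-\sigma_i\le2\theta-|\sigma_i|$ and $\sum_i9^{-i}\le1/8$. This gives

$$\Phi_s(y)-\Phi_s(y^\circ)\le\sum_i9^{-i}\big(-\sigma_i+\tfrac12|\sigma_i|\big)-\theta\le-\tfrac12\sum_i9^{-i}|\sigma_i| .$$

The right side is negative unless $y=y^\circ$. So $y^\circ$ is the unique maximizer.

**The matrix game.** Index the rows by $0,\dots,n+1$. Map a mixed strategy $\mu$ to the vector with $y_i=2n\,\mu(i)$ for $1\le i\le n$ and $y_{n+1}=2\mu(n+1)$. This map is affine and injective, and its image contains $[0,1]^{n+1}$.

Let $G_x^s(a,b)$ be the $b$-th affine function in $\Phi_s$, evaluated at the image of row $a$. Then $G_x^s=(1-s)G_x^0+sG_x^1$ and $\min_b\mu^\top G^s_x(\cdot,b)=\Phi_s(y)$. The unique maximin strategy therefore has $\mu(n+1)=y^\circ_{n+1}/2=(1+v(x))/4$. A common increasing affine map puts all entries of the $G_x^0$ and $G_x^1$ in $[0,1]$. ∎

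## C Proof of Theorem 1

Use the construction of Sections 3.1 and 3.2 with $K=d-1$ and

$$k=\Big\lfloor\min\Big\{1+I,\sqrt{T\ln N},\frac T{2K}\Big\}\Big\rfloor,\quad \ell=\Big\lfloor\frac T{2Kk}\Big\rfloor,\quad\alpha=\frac1{10\sqrt\ell},\quad m=2\cdot10^6\,T,\quad M=\lceil m^2N^{1/25}\rceil .$$

Then $k,\ell\ge1$ and $\ell\ge T/(4Kk)$. The size is $2KmM+3=O(T^4N^{1/25})$, which is at most $N$ for large $C$. Also,

$$\frac{\alpha^2k}{K}\le\frac{k^2}{25T}\le\frac{\ln N}{25}.\tag{5}$$

Fix an epoch $j$, and let $\mathcal H$ be the history before it.

**Step 1: leakage.** Fix the positions $u$. The step-1 policy is constant, and the step-2 policy is a function of $v_j$. Since $b_j$ is independent of $\mathcal H$, we have $\mathsf I(v_j;\mathcal H)\le\mathsf I(v_j;\mathcal H\mid b_j)$.

The latter is at most the expected KL divergence from the law of $v_j$ given $(b_j,\mathcal H)$ to the law it would have if no block were opened. Each opened block of arm $b_j$ contributes $-\frac12\ln(1-\alpha^2)\le\alpha^2$. The expected number of these blocks is at most $2\ell(k-1)$. So the leakage is at most $(k-1)/50\le I$.

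From now on, the positions $u(b,i)$ are independent and uniform. Let $\mathcal G$ consist of $\mathcal H$, the earlier targets, and the booster's random seed.

**Step 2: the positions stay hidden.** As a function of $u$, the likelihood of $\mathcal G$ factorizes over blocks. The positions are therefore independent given $\mathcal G$. Those of opened blocks are known. In an unopened block $(b,i)$, position $y\in[M]$ has posterior probability

$$q_{b,i}(y)\propto W(y):=\prod_{j'<j:\ b_{j'}=b}\big(1-\alpha v_{j'}(b,i,y)\big).$$

Let $\Theta_b$ be the sum of $\|q_{b,i}\|_2^2$ over the unopened blocks of arm $b$. We claim that $\mathbb E\Theta_b\le1$.

To see this, draw the signs of block $(b,i)$ in advance as though it were never opened, and switch to fresh fair signs once it is opened. Compute $W$ and $q_{b,i}$ from the advance signs. This changes nothing when the block is unopened, so it suffices to bound $\mathbb E\|q_{b,i}\|_2^2$ for the advance signs.

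Condition on the earlier targets, of which $J$ equal $b$. The advance signs have density $\frac1M\sum_yW(y)$ with respect to fair signs. Under fair signs, $\mathbb E_0W(y)^2=(1+\alpha^2)^J$. Hence

$$\mathbb E\|q_{b,i}\|_2^2=\mathbb E_0\frac{\sum_yW(y)^2}{M\sum_yW(y)}\le\frac1M\,\mathbb E_0\sqrt{\sum_yW(y)^2}\le\sqrt{\frac{(1+\alpha^2)^J}{M}} .$$

By (5), $\mathbb E(1+\alpha^2)^J\le e^{\alpha^2k/K}\le N^{1/25}$. By Jensen's inequality, each block contributes at most $1/m$. This proves the claim.

**Step 3: the target is often missed.** Condition on $\mathcal G$. Let $\Pr_b$ be the law of the epoch given $b_j=b$, and let $\Pr_0$ be its law when all signs of $v_j$ are fair. Let $n_b$ count the episodes of the epoch in which arm $b$ is played.

Generate the transitions from one tape of independent uniform block indices per arm. Condition on the tapes and on the randomness used to sample actions. The event $\{n_b>3\ell\}$ is then determined by $v_j$, the positions in the other arms, and the positions in the first $3\ell$ blocks on tape $b$.

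These data are independent across blocks under both laws. The likelihood ratio of $\Pr_b$ to $\Pr_0$ in one block takes one of three forms.

- For an unopened block of arm $b$ whose position is included, it is $1-\alpha v_j(b,i,u(b,i))$. The $\chi^2$-divergence is $\alpha^2$.
- For any other unopened block of arm $b$, it is $1-\alpha\sum_yq_{b,i}(y)v_j(b,i,y)$. The $\chi^2$-divergence is $\alpha^2\|q_{b,i}\|_2^2$.
- For all remaining blocks, it is 1.

Since $\mathrm{KL}\le\chi^2$, the total KL divergence is at most $\alpha^2(3\ell+\Theta_b)$. Its expectation is at most $1/25$. By Pinsker's and Jensen's inequalities,

$$\mathbb E\,\big|\Pr\nolimits_b(n_b>3\ell)-\Pr\nolimits_0(n_b>3\ell)\big|\le\sqrt{1/50}<\tfrac16 .$$

Since $\sum_bn_b\le2K\ell$, we also have $\frac1K\sum_b\Pr_0(n_b>3\ell)\le\frac23$. So $n_{b_j}\le3\ell$ with probability at least $1/6$. On this event the target is missed at least $(2K-3)\ell\ge K\ell/2$ times. The expected number of misses is therefore at least $K\ell/12$.

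**Step 4: misses are costly.** Condition on $u$, $\mathcal G$ and $b_j$. Each $\langle P_b,v_j\rangle$ has variance at most $1/m$. Its mean is 0 if $b\ne b_j$, and at most $-\alpha(1-T/m)\le-\alpha/2$ if $b=b_j$. The largest of the $K$ deviations from the mean has expectation at most $\sqrt{K/m}$.

Compare the booster's column with the target, using (3). The expected regret of the epoch is at least

$$\frac14\Big(\frac\alpha2\cdot\frac{K\ell}{12}-2K\ell\cdot2\sqrt{K/m}\Big)\ge\frac{\alpha K\ell}{192},$$

because $K\ell\le T/2$ gives $\sqrt{K/m}\le\alpha/192$.

Leftover episodes have nonnegative regret. Summing over epochs gives

$$\mathbb E\,\mathrm{BReg}(T)\ge\frac{kK\sqrt\ell}{1920}\ge\frac{\sqrt{kKT}}{3840}.$$

Some fixed $u$ attains this average, and the definition of $k$ gives the stated bound. ∎

## D Proof of Theorem 2

Let $q$ be a power of two with $20T<q\le40T$, and let $\chi:\mathbb F_q\to\{\pm1\}$ be balanced. Use the game of Section 3.1 with $K=2$ and $\Omega=\mathbb F_q^*\times\mathbb F_q^T$. Draw independent uniform polynomials $\psi_0,\dots,\psi_{T-1}$ over $\mathbb F_q$, where $\psi_k$ has degree at most $k$. Let $P_1=P_2=P$ be uniform on

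$$\{(i,\psi_0(i),\dots,\psi_{T-1}(i)):i\in\mathbb F_q^*\}.$$

Suppose that exactly $k$ distinct states of $\Omega$ have been seen before episode $t$. They reveal $k$ evaluations of $\psi_k$. For a state $x=(i,y_0,\dots,y_{T-1})$ with a new first coordinate, the main agent interpolates a polynomial $\psi$ of degree at most $k$ through these evaluations and the point $(i,y_k)$. She sets $v(x)=\chi(\psi(0))$. At all other states she sets $v(x)=1$. She then announces $f_v$. This rule uses only past trajectories.

On the support of $P$, the labelling $v$ equals $\sigma=\chi(\psi_k(0))$ except at $k$ or fewer points. So $D=\langle P,v\rangle$ satisfies $|D-\sigma|\le2T/(q-1)\le1/10$.

Given the history and the booster's randomness, $\psi_k$ is uniform subject to $k$ evaluations at nonzero points. Hence $\psi_k(0)$ is uniform and $\sigma$ is a fair sign. The announcement adds no information, because it is a function of the history.

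If the booster plays an arm with probability $p$, her regret is $\frac14(pD-\min\{D,0\})$ by (3). The expression in parentheses is 1-Lipschitz in $D$, and its mean at $D=\sigma$ is $1/2$. The expected regret per episode is thus at least $\frac14(\frac12-\frac1{10})=\frac1{10}$. Summing over episodes and fixing the worst polynomials completes the proof. ∎

## E Proof of Theorem 3

We show that the regret is $O(\sqrt d\,H\delta T)$, which is the stated bound. This is trivial if $\delta>H$, so assume $\delta\le H$. Then

$$\ln|\mathcal J|\le n_0H\iota\le\frac{17d^3H^3L\iota}{\delta^2}=\frac{17T\delta^2}{H^2}.\tag{6}$$

Write $\omega_h^*=(r^h,\mathbb P_h)$ and $v_t(j)=V^{\mu_t}_{g_t^j}$. Let $\mathbb E_t$ denote expectation given the past and $\mu_t$, before the booster draws an expert.

**Step 1: one expert is accurate.** Fix any sequence $\mu_1,\dots,\mu_T$ and write the lists while running the expert. At episode $t$ and step $h$, let $V$ be the current continuation value. As long as some $i$ has $|(\omega-\omega_h^*)[V](z_i)|>\delta/d$, append $(t,i,\pm)$ with the sign of this difference.

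Each instruction adds more than $\delta/d$ to the regret of rule $h$ against $\omega_h^*$. After $n_0$ instructions, this regret would exceed $n_0\delta/d\ge4H\sqrt{dLn_0}$, contradicting Lemma 3. So the lists define an expert $j^*\in\mathcal J$. Since $|c_i|\le1$, it satisfies

$$\|\mathcal E_h^{\mu_t}(g_t^{j^*})\|_\infty\le\delta\ \text{ for all }t,h,\qquad\text{and hence}\qquad v_t(j^*)\le V^{\mu_t,\dagger}+H\delta .\tag{7}$$

**Step 2: the critic is accurate on average.** Define

$$A_t(j)=\sum_h\mathcal E_h^{\mu_t}(g_t^j)(z_t^h)^2,\qquad B_t(j)=\sum_h\big((\hat\omega_{t,h}-\omega_h^*)[V^j_{t,h+1}](z_t^h)\big)^2 .$$

Let $\bar A=\mathbb E\sum_t\mathbb E_{j\sim w_t}A_t(j)$, and define $\bar B$ likewise.

Given everything up to $z_t^h$, the target $y_h^j$ has mean $\omega_h^*[V^j_{t,h+1}](z_t^h)$. So $\bar B$ is the expected regret of the critics against the $\omega^*_h$. By Lemma 3,

$$\bar B\le8dH^3\sqrt{LT},\qquad\text{so}\qquad\eta_0\bar B\le T\delta^2/H^2.\tag{8}$$

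The same conditional mean gives $\mathbb E_t\Lambda_t=\mathbb E_t(A_t-B_t)$. Factoring each difference of squares and applying Cauchy–Schwarz gives $\Lambda_t^2\le8H^3(A_t+B_t)$. Also $|\Lambda_t|\le H^3$.

**Step 3: the loss of $j^*$.** For each fixed $j$, the inequality $e^x\le1+x+x^2$ for $x\le1$ gives

$$\mathbb E_te^{\eta_0\Lambda_t(j)}\le1+\eta_0\mathbb E_t(A_t-B_t)(j)+\tfrac{\eta_0}4\mathbb E_t(A_t+B_t)(j)\le e^{2\eta_0\mathbb E_tA_t(j)}.$$

So $\exp\big(\eta_0\sum_t(\Lambda_t(j)-2\mathbb E_tA_t(j))\big)$ has mean at most 1. The maximum of the exponent over $j$ therefore has mean at most $\ln|\mathcal J|$. This covers the random expert $j^*$, and (7) gives

$$\eta_0\,\mathbb E\sum_t\Lambda_t(j^*)\le\ln|\mathcal J|+2\eta_0HT\delta^2 .$$

**Step 4: exponential weights.** The losses $l_t=\eta_0\Lambda_t+\gamma v_t$ are at least $-1$. The usual potential argument gives, on every path,

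$$\sum_t\mathbb E_{w_t}l_t\le\sum_tl_t(j^*)+\ln|\mathcal J|+\sum_t\mathbb E_{w_t}l_t^2 .$$

Here $l_t^2\le\frac{\eta_0}2(A_t+B_t)+2\gamma^2H^2$. Taking expectations and using Step 3 and (6)–(8), we obtain

$$\gamma\,\mathbb E\sum_t\big(\mathbb E_{w_t}v_t-V^{\mu_t,\dagger}\big)+\frac{\eta_0}2\bar A\le O\Big(\frac{T\delta^2}{H^2}\Big)+\gamma HT\delta+2\gamma^2H^2T.\tag{9}$$

**Step 5: decoupling.** Fix $t$ and $h$. The residual of expert $j$ has the form $\phi_h^\top\theta_j$. Let $\bar\phi_j$ be the mean of $\phi_h$ when expert $j$ is played. Cauchy–Schwarz in the norm of $\mathbb E_j\bar\phi_j\bar\phi_j^\top$ gives

$$\mathbb E_j|\bar\phi_j^\top\theta_j|\le\sqrt{d\,\mathbb E_{j,j'}(\bar\phi_{j'}^\top\theta_j)^2},$$

where $j,j'\sim w_t$ are independent. By Lemma 2 and Jensen's inequality,

$$\mathbb E_tV^{\mu_t,\nu_t}-\mathbb E_{w_t}v_t\le\sqrt{dH\,\mathbb E_t\mathbb E_{w_t}A_t}\le\frac{\eta_0}{2\gamma}\mathbb E_t\mathbb E_{w_t}A_t+\frac{\gamma dH}{2\eta_0}.$$

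Sum over $t$ and add (9) divided by $\gamma$. This yields

$$\mathbb E\,\mathrm{BReg}(T)\le\frac{\gamma dHT}{2\eta_0}+O\Big(\frac{T\delta^2}{\gamma H^2}\Big)+HT\delta+2\gamma H^2T=O(\sqrt d\,H\delta T).\qquad∎$$

## F Proof of Theorem 4

**Step 1: a supermartingale.** Fix $h$, a policy $\mu=\mu_f$, and functions $u\in\mathcal F_h$ and $g^{h+1}\in\mathcal F_{h+1}$. Put

$$e=u-\mathcal T_h^\mu g,\qquad \xi_s=r_s^h+V^\mu_{g,h+1}(x_s^{h+1})-\mathcal T_h^\mu g(z_s^h),$$

$$\Delta^h=\sum_{s<t}\big(e(z_s^h)^2-2e(z_s^h)\xi_s\big),\qquad R^h=\sum_{s<t}\mathbb E_{\pi_s}[e^2],\qquad Y_t^h=\exp\big(6\eta(R^h/5-\Delta^h)\big).$$

We have $|e|\le\beta$, and $\xi_s$ is conditionally centered in an interval of length at most $\beta$. By Hoeffding's lemma, the mean of $\exp(-6\eta(e^2-2e\xi_s))$ given everything up to $z_s^h$ is at most

$$\exp\Big(-\frac{3e^2}{8\beta^2}\Big)\le1-\frac{0.3\,e^2}{\beta^2}=1-\frac{6\eta}5e^2 .$$

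So $Y_t^h$ is a supermartingale in $t$ that starts at 1. The same holds for its average $\bar Y_t^h(\mu)$ over $(u,g^{h+1})\sim p_0^h\otimes p_0^{h+1}$. This average depends on $\mu$ only through $\mu_{h+1}$.

**Step 2: a pathwise inequality.** Let $\hat p$ be the booster's posterior for $\mu$, and write $R(g)=\sum_hR^h(g^h,g^{h+1})$. We claim that on every history,

$$\mathbb E_{\hat p}\Big[\lambda(V_g^\mu-V^{\mu,\dagger})+\frac\eta5R(g)\Big]+\frac23\mathrm{KL}(\hat p\|p_0)\le5\kappa+\lambda\epsilon+\frac13\sum_h\ln\bar Y_t^h(\mu).\tag{10}$$

Let $Z^h(g^{h+1})=\mathbb E_{u\sim p_0^h}e^{-\eta\Delta^h(u,g^{h+1})}$. The difference $L^h-\Delta^h$ does not depend on $u$. So $\hat p$ minimizes

$$\Psi(p)=\mathbb E_p\Big[\lambda(V_g^\mu-V^{\mu,\dagger})+\sum_h\big(\eta\Delta^h(g^h,g^{h+1})+\ln Z^h(g^{h+1})\big)\Big]+\mathrm{KL}(p\|p_0).$$

*Lower bound on $\Psi(\hat p)$.* Restricting $u$ to the $\epsilon$-ball around $\mathcal T_h^\mu g$ gives

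$$\sum_h\ln Z^h\ge-\kappa-\eta TH(\epsilon^2+2\beta\epsilon)\ge-\kappa-\tfrac34 .$$

Next, $\eta\Delta^h=\frac\eta5R^h-\frac16\ln Y_t^h$. Apply Donsker–Varadhan to the marginal of $(g^h,g^{h+1})$. Because $p_0$ is a product, the marginal divergences for odd $h$ sum to at most $\mathrm{KL}(\hat p\|p_0)$, and so do those for even $h$. Thus

$$\sum_h\mathbb E_{\hat p}\ln Y_t^h\le2\,\mathrm{KL}(\hat p\|p_0)+\sum_h\ln\bar Y_t^h .$$

Hence $\Psi(\hat p)$ is at least the left side of (10) minus $\kappa+\frac34+\frac16\sum_h\ln\bar Y_t^h$.

*Upper bound on $\Psi(\hat p)$.* Let $p'$ be $p_0$ conditioned on $\|g^h-Q_h^{\mu,\dagger}\|_\infty\le\epsilon$ for all $h$. Since $Q_h^{\mu,\dagger}=\mathcal T_h^\mu Q^{\mu,\dagger}$, we have $\mathrm{KL}(p'\|p_0)\le\kappa$.

Under $p'$, we have $V_g^\mu\le V^{\mu,\dagger}+\epsilon$, and all residuals are at most $2\epsilon$ in absolute value. So $\eta\sum_h\Delta^h\le\eta TH(4\epsilon^2+4\beta\epsilon)\le2$.

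Jensen's inequality gives $\ln Z^h\le\frac16\ln\mathbb E_{u\sim p_0^h}Y_t^h$. By Donsker–Varadhan,

$$\sum_h\mathbb E_{p'}\ln Z^h\le\tfrac16\Big(\kappa+\sum_h\ln\bar Y_t^h\Big).$$

Therefore $\Psi(\hat p)\le\Psi(p')\le\lambda\epsilon+2+\frac76\kappa+\frac16\sum_h\ln\bar Y_t^h$. Combining the two bounds and using $\kappa\ge1$ proves (10).

**Step 3: the cost of a data-dependent policy.** Let $\mu_t=\mu_\tau$ as in Definition 1. This policy is fixed before trajectory $\tau$ is drawn. So Step 1 and Jensen's inequality give

$$\mathbb E\ln\bar Y_t^h(\mu_\tau)\le\mathbb E\ln\bar Y_\tau^h(\mu_\tau).$$

For each fixed $\mu$, the variable $\bar Y_\tau^h(\mu)$ is a function of $\mathcal H_{\tau-1}$ with mean at most 1. Apply Donsker–Varadhan to the joint law of $(\mu_{\tau,h+1},\mathcal H_{\tau-1})$ and the product of its marginals. This gives

$$\mathbb E\ln\bar Y_t^h(\mu_t)\le\mathsf I(\mu_{\tau,h+1};\mathcal H_{\tau-1}),$$

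where the right side is read as 0 for $h=H$.

Write $I_t=\sum_h\mathsf I(\mu_{\tau,h};\mathcal H_{\tau-1})$. By Lemma 2 and (1) with $\rho=\eta/(5\lambda)\le1$,

$$\mathrm{BReg}(T)\le\sum_t\Big[V^{\mu_t}_{g_t}-V^{\mu_t,\dagger}+\frac\eta{5\lambda}R(g_t)\Big]+5\beta^2\lambda\,\mathrm{dc}.$$

Taking expectations and using (10) yields

$$\mathbb E\,\mathrm{BReg}(T)\le\Gamma+\frac1{3\lambda}\sum_tI_t.\tag{11}$$

This proves (a). The choice $\lambda=\max\{\beta^{-2},\sqrt{T(\kappa+I)/(\beta^2\mathrm{dc})}\}$ gives the stated rate.

**Step 4: cancellation.** Let $\hat p_t$ be the main agent's posterior, and put $J=\frac1{3\lambda}\sum_t\mathbb E\,\mathrm{KL}(\hat p_t\|p_0)$. Take $\tau=t$. Since $\mu_{t,h}$ is a function of $f_t^h$,

$$I_t\le\sum_h\mathbb E\,\mathrm{KL}(\hat p_t^h\|p_0^h)\le\mathbb E\,\mathrm{KL}(\hat p_t\|p_0).$$

So (11) gives $\mathbb E\,\mathrm{BReg}(T)\le\Gamma+J$.

Now repeat Steps 1 and 2 for the main agent. Replace $V^\mu_{g,h}$ by $V_{f,h}$, the backup $\mathcal T_h^\mu g$ by $\mathcal T_h^{\mu_f}f$, the function $Q^{\mu,\dagger}$ by $Q^*$, and the difference $V_g^\mu-V^{\mu,\dagger}$ by $V^*-V_f$. Every line remains valid, because $V_{f,h}$ is a 1-Lipschitz function of $f^h$ alone.

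The average $\bar Y_t^h$ now has no policy argument, so $\mathbb E\ln\bar Y_t^h\le0$. Keep the KL term in (10), and apply Lemma 2 and (1) as before. This gives

$$\mathbb E\sum_t(V^*-V^{\mu_t,\nu_t})\le\Gamma-2J .$$

Adding the bounds for the two agents, $\mathbb E\,\mathrm{Reg}(T)\le2\Gamma-J$. Since $\mathrm{Reg}(T)\ge0$, it follows that $J\le2\Gamma$, and so $\mathbb E\,\mathrm{BReg}(T)\le3\Gamma$. ∎

## G Proof of the Bounds for Linear MGs

The set $\mathcal F_h$ is compact and convex, with dimension at most $d$ and diameter at most $\beta$. For $u\in\mathcal F_h$, the set $u+(\epsilon/\beta)(\mathcal F_h-u)$ lies in $\mathcal F_h$ and within $\epsilon$ of $u$. Its uniform measure is at least $(HT)^{-d}$. This gives the bound on $\kappa$ in (2).

For $\mathrm{dc}$, fix $h$ and use the coordinates $c(z)$ of Section 3.3. Then $e_t^h=c^\top\theta_t$ with $\|\theta_t\|^2\le dH^2$. Let

$$\bar c_t=\mathbb E_{\pi_t}c,\qquad \Sigma_t=\frac{\mathrm{Id}}{dH^2T}+\sum_{s<t}\bar c_s\bar c_s^\top,\qquad a_t=\bar c_t^\top\Sigma_t^{-1}\bar c_t .$$

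If $a_t>1$, use $|\mathbb E_{\pi_t}e_t^h|\le H$. Otherwise,

$$|\mathbb E_{\pi_t}e_t^h|\le\rho\,\theta_t^\top\Sigma_t\theta_t+\frac{a_t}{4\rho}\le\rho\sum_{s<t}\mathbb E_{\pi_s}[(e_t^h)^2]+\frac1T+\frac{a_t}{4\rho}.$$

Finally,

$$\sum_t\min\{1,a_t\}\le2\ln\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le2d\ln(1+dH^2T^2).$$

Summing over $t$ and $h$ gives (1) with $\mathrm{dc}=O(dH^2\ln(2dHT))$. ∎
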